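# Optimal Wavelet Estimation in Mixtures with Rough Weights and Drifting Components

Claude

*Autonomous unpublished manuscript*

**Abstract—** Estimation in a mixture with known varying weights usually requires the component densities to be the same for every observation. We remove this assumption. The observations lie on a regular grid in $[0,1]^d$, and the components drift with Hölder smoothness $\beta$. The weights are a smooth function of drivers with roughness exponents $H_j<\min(1,\beta)$, such as fractional Brownian fields. Under a nondegeneracy condition on the drivers and a constant rank condition on the weight map, we find the minimax exponent for the $L_p$ risk of one component at one site, over $B^s_{r,q}$ classes with $p\le r$. For $\beta\ge d/2$ the risk has exact order $n^{-1/(2\Gamma+d/\beta+1/s)}$. Here $\Gamma$ is a product of factors $\beta/(\beta-H_j)$, one for each differentiation of the weight map needed to isolate the component. A linear wavelet estimator attains this rate. For $m$ logistic weights driven by one Brownian motion, with Lipschitz drift, the rate is $n^{-s/((2^m+1)s+1)}$. In this example with $m\ge3$, the classical estimator applied in a shrinking window is not uniformly consistent.

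## I. INTRODUCTION

The proportions in a mixed population usually vary because the data are collected at different times or places. The subpopulations are then likely to change as well. Let $n=N^d$ and $T_n=\{1/N,2/N,\dots,1\}^d$. Given the weights, we observe independent variables $X_t$, $t\in T_n$, with densities
$$p_t(x)=\sum_{l=1}^m\omega_l(t)f_l(x,t),\tag{1}$$
where

- $\omega(t)=\Phi(Z(t))$ is a known probability vector, with $\Phi\in C^\infty(\mathbb R^k;\mathbb R^m)$ and a known continuous *driver* $Z:[0,1]^d\to\mathbb R^k$, deterministic or random;
- $f_l(\cdot,t)$ are unknown densities, $\beta$-Hölder in $t$.

For fixed $l$ and $t_0\in(0,1)^d$, the target is $f_l(\cdot,t_0)$.

We first recall related work. When the $f_l$ do not depend on $t$, (1) is Maiboroda's mixture with varying concentrations [2]. Wavelet estimators were studied by Pokhyl'ko [3] and Prakasa Rao [4]. Our starting point [1] obtains the $L_p$ rate $n^{-s/(2s+1)}$ for $p\le r$ and well-conditioned weights. Minimax testing is treated in [5], and recent minimax results on demixing are in [6]. All these papers keep the components fixed. Kitamura and Laage [7] and Aragam and Yang [8] allow components that depend on a covariate, and identify them through a regression structure.

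Each wavelet coefficient in (1) follows a varying-coefficient regression [9]. Its regressors are continuous in $t$, so their local Gram matrix tends to a matrix of rank one. Phillips, Li and Gao [10] analysed this degeneracy for kernel estimators with integrated regressors. The idea that a rough regressor can be separated from a smoother confounder is known in spatial statistics; see [11] and [12], which concern a constant slope.

The closest idea to our upper bound comes from Malliavin calculus. Hairer and Mattingly [13] show that a polynomial in Brownian motion with Lipschitz coefficients is unlikely to be small unless its coefficients are small. They proceed one degree at a time and lose a fixed factor in the exponent at each step. A related pathwise notion of roughness appears in [14]. To our knowledge, no minimax rate was known for model (1).

Some roughness of the weights is necessary. Suppose $\omega$ is itself $\beta$-Hölder and $\omega_l(t_0)<1$. With $\mathbf 1=(1,\dots,1)$, the function $b(t)=e_l-\omega_l(t)\mathbf 1$ satisfies $\omega\cdot b=0$. Adding $b(t)\zeta(x)$ to the components, with $\zeta$ small, smooth and of integral zero, changes the target and leaves the law of the data unchanged.

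We show that weights rougher than the drift restore consistency under the conditions of Section II, and we determine the cost. Put $\gamma_j=\beta/(\beta-H_j)$, and assign to the derivative $\partial^\alpha\Phi$ the cost $\prod_j\gamma_j^{\alpha_j}$. Let $\Gamma$ be the least cost at which the span of these derivatives contains $e_l$. For $\beta\ge d/2$, the minimax rate is
$$n^{-1/(2\Gamma+d/\beta+1/s)}.$$
For smaller $\beta$ there can be a second regime, set by the grid spacing. Since the costs multiply, $\Gamma$ can grow exponentially with $m$. The upper bound uses a cascade of local regressions at different scales. The lower bound constructs a drift that hides behind the weights at all these scales, which shows that the geometric loss in the exponent is unavoidable.

Section II contains the function classes, the conditions on the weights and examples. Section III contains the estimator, the theorems and their proofs.

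## II. PRELIMINARIES ON WAVELETS AND WEIGHTS

Throughout, $s,\beta>0$, $1\le p<\infty$, $p\le r\le\infty$ and $1\le q\le\infty$. Distances between sites are measured in the maximum norm. The space $C^\beta$ consists of functions with bounded derivatives of orders $0,\dots,\lceil\beta\rceil-1$, the highest being Hölder with exponent $\beta-\lceil\beta\rceil+1$. Thus $\beta=1$ means Lipschitz.

**Definition 2.1.** Let $\mathcal F$ be the set of $f=(f_1,\dots,f_m)$ such that each $f_i(\cdot,t)$ is a probability density supported in $[0,1]$, and
$$\|f_i(\cdot,t)\|_{B^s_{r,q}}\le L,\qquad \|f_i(x,\cdot)\|_{C^\beta}\le L\qquad\text{for all }i,t,x.$$
We fix a smooth density $f_0$, supported in $[0,1]$, with $f_0\ge1$ on $[1/4,3/4]$. We assume $L\ge2\max(\|f_0\|_{B^s_{r,q}},\|f_0\|_\infty)$. The risk of an estimator is
$$\mathcal R_n(\hat f)=\sup_{f\in\mathcal F}\big(E_f\|\hat f-f_l(\cdot,t_0)\|_p^p\big)^{1/p}.$$

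Both the expectation and the supremum are taken with the weights held fixed. In particular, the drift may be aligned with the weights.

We write $\lesssim$ for an inequality up to a deterministic constant independent of $n$. We write $Y_n\lesssim_Pc_n$ if, for every $\eta>0$, there is $C$ such that for all large $n$ we have $Y_n\le Cc_n$ on an event of $Z$-probability at least $1-\eta$. The symbols $\gtrsim_P$ and $\asymp_P$ are defined likewise. For deterministic $Z$ these are ordinary bounds. Finally, $\|Y\|_{(\nu)}=(E|Y|^\nu)^{1/\nu}$, with expectation over $Z$.

Let $\varphi$ be a Daubechies scaling function with more than $\max(s,\beta)+1$ continuous derivatives. Put $\varphi_{J\kappa}=2^{J/2}\varphi(2^J\cdot-\kappa)$, and let $P_J$ be the associated projection. On $\mathbb R^d$ we use the tensor wavelets, normalized as $\psi_\lambda(t)=\psi^e(2^jt-\kappa)$. We write $|\lambda|=j$, $t_\lambda=2^{-j}\kappa$ and $g_\lambda=2^{jd}\int g\psi_\lambda$. The next two lemmas are standard; see [15] and [16, Theorem 2.12].

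**Lemma 2.2.**

1. $\|P_Jg\|_p\lesssim\|g\|_p$. If $g$ is supported in $[0,1]$, then $\|P_Jg-g\|_p\lesssim2^{-Js}\|g\|_{B^s_{r,q}}$.
2. $\|\sum_\kappa c_\kappa\varphi_{J\kappa}\|_p^p\lesssim2^{J(p/2-1)}\sum_\kappa|c_\kappa|^p$.
3. A bounded continuous $g$ on $\mathbb R^d$ equals $P_{j_0}g+\sum_{j\ge j_0}\sum_{|\lambda|=j}g_\lambda\psi_\lambda$ pointwise. For $j\ge0$, $\|\sum_{|\lambda|=j}c_\lambda\psi_\lambda\|_{C^\beta}\lesssim2^{j\beta}\sup_\lambda|c_\lambda|$.

**Lemma 2.3.**

1. (Rosenthal) For independent centered $Y_i$,
$$E\Big|\sum Y_i\Big|^p\lesssim\Big(\sum EY_i^2\Big)^{p/2}+1_{\{p>2\}}\sum E|Y_i|^p.$$
2. (Assouad) Consider laws indexed by $\{0,1\}^M$, with squared Hellinger distance at most $1$ between neighbours. Every estimator of the index has maximal expected Hamming error at least $cM$, where $c>0$ is absolute.

We now state the conditions on the weights. Fix $H_1,\dots,H_k\in(0,\min(1,\beta))$.

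**Condition (H).** For every $\nu\ge1$ and every $j$, $\|Z_j(t)-Z_j(t')\|_{(\nu)}\le C_\nu|t-t'|^{H_j}$.

For $t\in T_n$, the *window* of radius $\delta$ is $\{t'\in T_n:|t'-t|\le\delta\}$. We only use windows whose cube lies in $(0,1)^d$, and denote their cardinality by $n_\delta$. The local coordinates of $t'$ are
$$u=\frac{t'-t}{\delta},\qquad y_j=y_j(u)=\frac{Z_j(t')-Z_j(t)}{\delta^{H_j}}.\tag{2}$$
Call a polynomial a *unit polynomial* if its coefficient vector has Euclidean norm one. Define
$$\Lambda_K(t,\delta)=\min_Q\ \frac1{n_\delta}\sum_{t'}Q(u,y)^2,$$
where $t'$ runs over the window and $Q$ over unit polynomials of degree at most $K$. This is the least eigenvalue of the Gram matrix of the monomials.

**Condition (R).** For every $K$ and $\nu$ there is $C$ such that $E\Lambda_K(t,\delta)^{-\nu}\le C$ for all windows with $N\delta\ge C$.

Thus (H) bounds the roughness of $Z$ from above and (R) bounds it from below. For $\alpha\in\mathbb N_0^k$ and $g\ge1$, put
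$$\gamma_j=\frac{\beta}{\beta-H_j},\qquad\gamma^\alpha=\prod_j\gamma_j^{\alpha_j},\qquad \mathcal E_g(z)=\operatorname{span}\{\partial^\alpha\Phi(z):\gamma^\alpha\le g\}.$$
Each such span involves finitely many $\alpha$, because $\gamma_j>1$.

**Condition (Φ).** There are an open set $O$, with $Z(t_0)\in O$ almost surely, and $\Gamma<\infty$ with the following properties. For each $g\le\Gamma$, the dimension of $\mathcal E_g(z)$ is constant on $O$. Moreover,
$$\Gamma=\min\{g\ge1:e_l\in\mathcal E_g(z)\}\qquad\text{for all }z\in O.$$

**Lemma 2.4.** Conditions (H) and (R) hold in each of the following cases.

1. The $Z_j$ are independent fractional Brownian fields with Hurst indices $H_j$.
2. $d=1$, all $H_j=1/2$, and $Z$ is a uniformly elliptic diffusion whose coefficients are smooth and bounded with all their derivatives.
3. $k=1$, $Z$ is deterministic, and its oscillation on every cube of side $\delta$ lies between $c\delta^{H}$ and $C\delta^{H}$, where $H=H_1$ and $c>0$.

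*Proof.* Condition (H) is standard in cases 1 and 2 and immediate in case 3.

Cases 1 and 2 share the following property. Take a fixed number of points $u_i\in[\sigma,1]^d$ at mutual distance at least $\sigma>0$. Then $(y(u_i))_i$ has a density bounded uniformly in $t$, $\delta$ and the points. In case 1 this follows from self-similarity, stationarity of increments, nonsingularity of the covariance and compactness. In case 2 it follows from the Markov property and the bound $C\tau^{-k/2}$ on the transition density over time $\tau\le1$.

Fix a large integer $M$, suppose $N\delta\ge M+1$, and put $D=\lfloor N\delta/(M+1)\rfloor$. The sets
$$U_v=\{(v+Di)/(N\delta):i\in\{1,\dots,M\}^d\},\qquad v\in\{0,\dots,D-1\}^d,$$
are disjoint subsets of the rescaled window. Each is separated as above, with $\sigma=1/(2M+2)$. Let $\Lambda^v=\min_Q\sum_{u\in U_v}Q(u,y(u))^2$. Then $\Lambda_K\gtrsim D^{-d}\sum_v\Lambda^v$. By Jensen's inequality, it suffices to bound $E(\Lambda^v)^{-\nu}$ uniformly.

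Fix a unit polynomial $Q$. By Lagrange interpolation, every product subgrid of $U_v$ with $K+1$ points per side contains a point $u$ at which $Q(u,\cdot)$ has coefficient norm at least $c_M>0$. Hence there are at least $M'=\lfloor M/(K+1)\rfloor$ such points.

The Brudnyi–Ganzburg inequality [17] states that $\sup_B|G|\le(4k|B|/|E|)^K\sup_E|G|$ for a polynomial $G$ of degree at most $K$, a convex body $B\subset\mathbb R^k$ and a measurable $E\subset B$. So at each of the $M'$ points, and for $R\ge1$,
$$\big|\{y\in[-R,R]^k:|Q(u,y)|\le2\tau\}\big|\lesssim R^k\tau^{1/K}.$$
Let $D_0$ be the number of monomials. Take a net of the unit polynomials with mesh $c\tau R^{-K}$. The density bound and a union bound give, for $0<\tau<1$,
$$P(\Lambda^v\le\tau^2)\lesssim(R^K/\tau)^{D_0}(R^k\tau^{1/K})^{M'}+P\Big(\max_{u\in U_v}|y(u)|>R\Big).$$
Choose $R=\tau^{-1/(2kK)}$. The first term is $O(\tau^{M'/(2K)-2D_0})$. By (H), the second is smaller than any power of $\tau$. Taking $M$ large proves (R).

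In case 3, suppose (R) fails. Then $\Lambda_K\to0$ along some sequence of windows with $N\delta\to\infty$. By the Arzelà–Ascoli theorem, we obtain a unit polynomial $Q$ and a function $y$, with the same oscillation bounds as $Z$, such that $Q(u,y(u))=0$ on $[-1,1]^d$. Let $i\ge1$ be least such that $\partial_y^iQ(u,y(u))\not\equiv0$. It exists because the leading coefficient of $Q$ in $y$ is a nonzero polynomial in $u$. The implicit function theorem, applied to $\partial_y^{i-1}Q$, shows that $y$ is smooth on some cube. This contradicts the lower oscillation bound, since $H<1$. ∎

**Lemma 2.5.** Suppose $\Phi$ is real analytic with linearly independent coordinates, and $Z(t_0)$ has a density. Then (Φ) holds.

*Proof.* The derivatives of $\Phi$ at $0$ span $\mathbb R^m$, since otherwise $v\cdot\Phi\equiv0$ for some $v\ne0$. So $\mathcal E_{g_1}(0)=\mathbb R^m$ for some $g_1$. For $g\le g_1$, consider the matrix with columns $\partial^\alpha\Phi(z)$, $\gamma^\alpha\le g$, with or without the extra column $e_l$. These are finitely many analytic matrices. They all attain their largest ranks outside the zero set of one nonzero analytic function. That set is closed and null, and we take $O$ to be its complement. ∎

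**Example 2.6.** In the following cases (Φ) holds with $O=\mathbb R^k$. By Leibniz's rule, the normalizing factor of $\Phi$ does not affect $\mathcal E_g$.

(a) *One logistic driver.* Let $k=1$ and $\Phi_i(z)\propto c_ie^{\xi_iz}$, with $c_i>0$ and distinct $\xi_i$. The derivatives of order at most $j$ span the vectors $(G(\xi_i)\Phi_i)_i$, where $G$ is a polynomial of degree at most $j$. To obtain $e_l$, the polynomial must have $m-1$ roots. Hence $\Gamma=\gamma_1^{m-1}$. The Hardy–Weinberg proportions $(1,2e^z,e^{2z})/(1+e^z)^2$ are a special case.

(b) *One driver per log-odds.* Let $\Phi\propto(e^{z_1},\dots,e^{z_{m-1}},1)$. Then $\mathcal E_g$ is spanned by $\Phi$ and the $e_j$ with $\gamma_j\le g$. So $\Gamma=\gamma_l$ for $l<m$, and $\Gamma=\max_j\gamma_j$ for $l=m$.

## III. ESTIMATOR AND RESULTS

Put
$$\rho_n=\max\big\{n^{-1/(2\Gamma+d/\beta+1/s)},\ n^{-\beta/(d\Gamma)}\big\}.$$
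The first term is the maximum exactly when
$$(d-2\beta)\Gamma\le d+\beta/s,\tag{3}$$
and in particular whenever $\beta\ge d/2$.

As in [1], we use a linear estimator
$$\hat f_l=\sum_\kappa\hat c_{J\kappa}\varphi_{J\kappa},\qquad\hat c_{J\kappa}=\sum_{t\in T_n}a(t)\varphi_{J\kappa}(X_t).\tag{4}$$
The new ingredient is the choice of the coefficients $a(t)$. For $0<\varepsilon<1$, define
$$A_\alpha=\varepsilon^{1/\gamma^\alpha},\qquad\delta_\alpha=A_\alpha^{1/\beta},\qquad A=\varepsilon^{1/\Gamma},\qquad h=A^{1/\beta}.\tag{5}$$
Let $1_j$ be the $j$-th unit multi-index. Since $1/\gamma_j=1-H_j/\beta$,
$$A_{\alpha+1_j}=A_\alpha\delta_\alpha^{-H_j}=\delta_\alpha^{\beta-H_j}.\tag{6}$$
Put $K_0=\lceil\beta/\min_jH_j\rceil\ge2$ and $K=K_0+\lceil\beta\rceil$. The construction has three steps.

*Differentiation along a driver.* Let $g$ be a function on the grid. On the window of radius $\delta$ about $t$, fit $g$ by least squares with a polynomial of degree at most $K$ in the coordinates (2). Let $D_{j,\delta}g(t)$ be $\delta^{-H_j}$ times the fitted coefficient of the monomial $y_j$.

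*The cascade.* Put $L_0=\mathrm{Id}$. For each $\alpha\ne0$ with $\gamma^\alpha\le\Gamma$, fix a decomposition $\alpha=\alpha'+1_j$ and put
$$L_\alpha=D_{j,\delta_{\alpha'}}L_{\alpha'}.$$

*Recombination.* For $z\in O$, let $(v_\alpha(z))$ be the solution of least norm of $e_l=\sum_{\gamma^\alpha\le\Gamma}v_\alpha(z)\partial^\alpha\Phi(z)$. It is continuous in $z$ because the rank is constant. Let $\ell(t)$ be the usual local polynomial weights of degree $\lceil\beta\rceil-1$ for estimation at $t_0$, with uniform kernel and radius $h$. Define $a$ by the identity
$$\sum_ta(t)g(t)=\sum_t\ell(t)\sum_{\gamma^\alpha\le\Gamma}v_\alpha(Z(t))\,L_\alpha g(t)\qquad\text{for all }g.\tag{7}$$
If any quantity needed here is undefined, put $a=0$.

We take $2^J\asymp\rho_n^{-1/s}$ and $\varepsilon=C_0^\beta\rho_n^\Gamma$, with a large constant $C_0$. All the radii used then lie between $C_0/N$ and $h$.

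**Theorem 3.1. (Upper bound)** Under Conditions (H), (R) and (Φ), if $C_0$ is large enough, the estimator defined by (4) and (7) satisfies
$$\mathcal R_n(\hat f_l)\lesssim_P\rho_n.$$

All proofs below use the following localization. Given $\eta>0$, choose a compact $S\subset O$ with $P(Z(t_0)\in S)\ge1-\eta$. Choose $\sigma_0>0$ such that $S'=S+[-\sigma_0,\sigma_0]^k\subset O$. Let $\Omega_n$ be the event that $Z(t_0)\in S$ and
$$Z(t)\in Z(t_0)+[-\sigma_0,\sigma_0]^k\qquad\text{whenever }|t-t_0|\le\sqrt h.$$
Since $h\to0$ and $Z$ is continuous, $P(\Omega_n)\ge1-2\eta$ for large $n$. Constants may depend on $S'$.

*Proof.* We work on $\Omega_n$. The error has three parts, due to the drift, the projection and the sampling.

*(1) Reduction to properties of $a$.* Put
$$\mathcal B(a)=\sup_{\|b\|_{C^\beta}\le1}\Big|\sum_ta(t)\,\omega(t)\cdot b(t)-b_l(t_0)\Big|,$$
where $b$ takes values in $\mathbb R^m$. We have $E_f\hat f_l=P_J\sum_ta(t)p_t$. Apply the definition of $\mathcal B(a)$ to $f(x,\cdot)$ for each $x\in[0,1]$. Lemma 2.2(1) then gives
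$$\|E_f\hat f_l-f_l(\cdot,t_0)\|_p\lesssim\mathcal B(a)+2^{-Js}.$$
Since $p_t\le L$, we have $E_f\varphi_{J\kappa}(X_t)^2\lesssim1$ and $E_f|\varphi_{J\kappa}(X_t)|^p\lesssim2^{J(p/2-1)}$. Only $O(2^J)$ values of $\kappa$ contribute. Lemmas 2.2(2) and 2.3(1) yield
$$\mathcal R_n(\hat f_l)^p\lesssim\mathcal B(a)^p+2^{-Jsp}+\Big(2^J\sum_ta(t)^2\Big)^{p/2}+1_{\{p>2\}}2^{J(p-1)}\sum_t|a(t)|^p.\tag{8}$$

*(2) The drift error.* For a window of radius $\delta$ about $t$, put $V(t,t')=(1+|y|)^{2K}/\Lambda_K(t,\delta)$. The normal equations give $D_{j,\delta}g(t)=\sum_{t'}D(t,t')g(t')$, where
$$|D(t,t')|\lesssim\frac{\delta^{-H_j}(1+|y|)^K}{n_\delta\,\Lambda_K(t,\delta)}\le\frac{\delta^{-H_j}V(t,t')}{n_\delta}.\tag{9}$$
Let $M_0=1+\max\{|\alpha|:\gamma^\alpha\le\Gamma\}$. By (H) and (R), we can choose $C_0$ so that all the variables $V$ used have uniformly bounded moments of order $pM_0$. We also take $C_0$ large enough that $|\ell(t)|\lesssim(nh^d)^{-1}$.

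Let $\|b\|_{C^\beta}\le1$ and put
$$G_\alpha(t)=b(t)\cdot\partial^\alpha\Phi(Z(t)).$$
In particular, $G_0=\omega\cdot b$. Since $K_0\min_jH_j\ge\beta$, Taylor's formula gives
$$\partial^\alpha\Phi(Z(t'))=\sum_{|\mu|<K_0}\partial^{\alpha+\mu}\Phi(Z(t))\frac{\delta^{\mu\cdot H}y^\mu}{\mu!}+O(\delta^\beta|y|^{K_0}).$$
Also, $b(t')$ is within $O(\delta^\beta)$ of a bounded polynomial in $u$, of degree less than $\beta$, with constant term $b(t)$.

Thus $G_\alpha(t')$ is a polynomial in $(u,y)$ of degree at most $K$, plus a remainder $O(\delta^\beta(1+|y|)^K)$. The coefficient of $y_j$ in this polynomial is $\delta^{H_j}G_{\alpha+1_j}(t)$. Least squares reproduces polynomials, so (9) implies
$$|D_{j,\delta}G_\alpha(t)-G_{\alpha+1_j}(t)|\lesssim\delta^{\beta-H_j}\,\frac1{n_\delta}\sum_{t'}V(t,t').\tag{10}$$

For $\alpha=\alpha'+1_j$ and $\delta=\delta_{\alpha'}$, write
$$L_\alpha G_0-G_\alpha=D_{j,\delta}(L_{\alpha'}G_0-G_{\alpha'})+(D_{j,\delta}G_{\alpha'}-G_\alpha).$$
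By (6), (9), (10) and induction,
$$|L_\alpha G_0(t)-G_\alpha(t)|\lesssim A_\alpha\Xi_\alpha(t),$$
where $\Xi_0=0$ and $\Xi_\alpha(t)=n_\delta^{-1}\sum_{t'}V(t,t')(1+\Xi_{\alpha'}(t'))$. These variables do not depend on $b$, and $E\,\Xi_\alpha(t)\lesssim1$ by Hölder's inequality.

Now $\sum_\alpha v_\alpha(Z(t))G_\alpha(t)=b_l(t)$ and $\sum_t\ell(t)b_l(t)=b_l(t_0)+O(h^\beta)$. Moreover, $A_\alpha\le A=h^\beta$ whenever $\gamma^\alpha\le\Gamma$. Therefore
$$\mathcal B(a)\lesssim A\Big(1+\sum_t|\ell(t)|\sum_\alpha\Xi_\alpha(t)\Big)\lesssim_PA.$$

*(3) The sampling error.* The coefficients $a(t)$ vanish unless $|t-t_0|\lesssim h$. The contribution of $\alpha\ne0$ to $a(t)$ is a sum over chains of sites,
$$\sum_{t_1,\dots,t_{|\alpha|}}\ell(t_{|\alpha|})\,v_\alpha(Z(t_{|\alpha|}))\,D(t_{|\alpha|},t_{|\alpha|-1})\cdots D(t_1,t).$$
Each site has at most $n_\delta$ possible successors, which cancels the factor $1/n_\delta$ in (9). By (6), the product of the factors $\delta^{-H_j}$ along a chain is $A_\alpha/\varepsilon\le A/\varepsilon$. The contribution of $\alpha=0$ is $O((nh^d)^{-1})$. The inequalities of Minkowski and Hölder give
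$$\|a(t)1_{\Omega_n}\|_{(\max(p,2))}\lesssim\frac{A}{\varepsilon\,nh^d},$$
after enlarging $C_0$ so that the $V$ also have bounded moments of order $2M_0$.

Put $\vartheta_n=2^J/(nh^d)$. The definition of $\rho_n$ gives
$$\vartheta_n\asymp n^{-1}\rho_n^{-1/s-d/\beta}\le\rho_n^{2\Gamma}\lesssim\varepsilon^2.$$
The last two terms of (8) are therefore
$$\lesssim_P(A/\varepsilon)^p\big(\vartheta_n^{p/2}+1_{\{p>2\}}\vartheta_n^{p-1}\big)\lesssim A^p.$$
Since $A\asymp2^{-Js}\asymp\rho_n$, the proof is complete. ∎

**Remark 3.2.** The right side of (8) can be computed from the numbers $\omega(t)$ and from $\beta,s,p$. Any $(a,J)$ minimizing it within a factor of two also attains $\rho_n$. So the rate can be attained without knowing $\Phi$, $Z$ or the $H_j$ separately.

**Theorem 3.3. (Lower bound)** Assume Conditions (H) and (Φ). If (3) holds, or if $Z$ is deterministic, then
$$\inf_{\hat f}\mathcal R_n(\hat f)\gtrsim_P\rho_n,$$
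where the infimum is over all estimators. In the remaining case, $\inf_{\hat f}\mathcal R_n(\hat f)\gtrsim_Pn^{-\eta'}\rho_n$ for every $\eta'>0$.

The proof needs a drift that changes component $l$ by order $A$ and changes the mixture only by order $\varepsilon=A^\Gamma$.

We first extend and truncate the driver. On the event $\{Z(t_0)\in S\}$, define $\tilde Z(t)$ for $t\in\mathbb R^d$ as follows: project $t$ onto $[0,1]^d$, apply $Z$, and clip coordinate $j$ to $[Z_j(t_0)-\sigma_0,Z_j(t_0)+\sigma_0]$. Off that event, let $\tilde Z$ be a fixed point of $S$. Then $\tilde Z$ is continuous, satisfies (H) on $\mathbb R^d$, and takes values in a box contained in $S'$. On $\Omega_n$ it equals $Z$ for $|t-t_0|\le\sqrt h$.

**Lemma 3.4. (A hidden drift)** For every small $\varepsilon$, with $A$ and $h$ as in (5), there is $b:\mathbb R^d\to\mathbb R^m$, depending on $\tilde Z$, such that:

1. the function $u\mapsto A^{-1}b(t_0+hu)$ has $C^\beta$ norm at most $C$;
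2. $\sup_t\|b(t)\cdot\Phi(\tilde Z(t))\|_{(\nu)}\le C_\nu\varepsilon$ for every $\nu\ge1$;
3. $P(b_l(t_0)\ge cA)\to1$ as $\varepsilon\to0$.

The constants $C$, $C_\nu$ and $c>0$ are deterministic and independent of $\varepsilon$.

*Proof.* We write $Z$ for $\tilde Z$. Choose $j_0$ with $2^{-j_0}\asymp h$, and put
$$[g]=A^{-1}\sup|g|+\sum_{j\ge j_0}2^{j\beta}\sup_{|\lambda|=j}|g_\lambda|.$$
By Lemma 2.2(3) and rescaling, the bound $[b]\lesssim1$ for a continuous $b$ implies assertion 1.

Choose numbers $1/\Gamma=\theta_0<\theta_1<\dots<\theta_I=1$, independent of $\varepsilon$. We require that they include every value $1/\gamma^\alpha\ge1/\Gamma$, and that $\theta_{i+1}/\theta_i\le\min_j\gamma_j$. Put $\tau_i=\varepsilon^{\theta_i}$. We construct continuous functions $b^0,\dots,b^I$ such that
$$[b^i]\lesssim1,\qquad\sup_t\|b^i(t)\cdot\partial^\alpha\Phi(Z(t))\|_{(\nu)}\lesssim\max(A_\alpha,\tau_i)\quad\text{for all }\alpha,\nu.\tag{11}$$
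The constants in the second bound may depend on $\alpha$ and $\nu$. The constant function $b^0=Ae_l$ satisfies (11).

Suppose $b=b^i$ has been constructed. Write $\tau=\tau_i$, $\tau'=\tau_{i+1}$ and $G_\alpha=b\cdot\partial^\alpha\Phi(Z)$. Call $\alpha$ *active* if $A_\alpha\le\tau'$. By the choice of the $\theta_i$, every other $\alpha$ has $A_\alpha\ge\tau$.

Let $\Pi(z)$ be the orthogonal projection onto $\mathcal E_{1/\theta_{i+1}}(z)$, the span of the active derivatives. The pseudoinverse of a smooth matrix of constant rank is smooth. Hence
$$\Pi(z)v=\sum_{\alpha\text{ active}}\big(v\cdot\partial^\alpha\Phi(z)\big)\,\pi_\alpha(z)\tag{12}$$
with vector functions $\pi_\alpha$ that are smooth on $O$. Put
$$R(t)=\Pi(Z(t))\,b(t).$$
Then $\sup|R|\lesssim A$ and $\|R(t)\|_{(\nu)}\lesssim\tau$. Subtracting $R$ from $b$ would cancel all active $G_\alpha$, but $R$ is rough. We show that it is within $\tau'$ of a function that we may subtract.

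*(1) Freezing the driver.* Let $\mu\ne0$. By (12) and Leibniz's rule,
$$|(\partial^\mu\Pi)(Z(t))\,b(t)|\lesssim\sum_{\alpha\text{ active}}\ \sum_{\mu'\le\mu}|G_{\alpha+\mu'}(t)|.$$
For these indices, $A_{\alpha+\mu'}=A_\alpha^{1/\gamma^{\mu'}}\le(\tau')^{1/\gamma^\mu}$. Also $\tau=(\tau')^{\theta_i/\theta_{i+1}}\le(\tau')^{1/\gamma^\mu}$. So (11) gives
$$\|(\partial^\mu\Pi)(Z(t))\,b(t)\|_{(\nu)}\lesssim(\tau')^{1/\gamma^\mu}.$$

Let $|t'-t|\lesssim\delta\le1$, and expand $\Pi(Z(t'))$ about $Z(t)$. Condition (H) and Hölder's inequality give
$$\big\|\big(\Pi(Z(t'))-\Pi(Z(t))\big)b(t)\big\|_{(\nu)}\lesssim\sum_{0<|\mu|<K_0}(\tau')^{1/\gamma^\mu}\delta^{\mu\cdot H}+A\delta^\beta.\tag{13}$$
We have $1/\gamma^\mu=\prod_j(1-H_j/\beta)^{\mu_j}\ge1-\mu\cdot H/\beta$, and $A=(\tau')^{\theta_0/\theta_{i+1}}$. Hence each term on the right of (13) is at most $(\tau')^\theta\delta^{\beta(1-\theta)}$ for some fixed $\theta\in(0,1)$. Choose $c_0\in(0,1/2)$ so that these finitely many $\theta$ lie in $[c_0,1-c_0]$.

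For $|\lambda|=j\ge j_0$, define
$$x_j=2^{-j\beta}/\tau',\qquad\Delta_\lambda=R_\lambda-\Pi(Z(t_\lambda))\,b_\lambda.$$
Integrate (13), with $t'=t_\lambda$ and $\delta=2^{-j}$, against $2^{jd}|\psi_\lambda(t)|\,dt$. This gives
$$\|\Delta_\lambda\|_{(\nu)}\lesssim\tau'\max(x_j^{1-c_0},x_j^{c_0})\qquad\text{for every }\nu.\tag{14}$$

*(2) Removing the large coefficients.* Put $\Delta'_\lambda=\Delta_\lambda$ if $x_j\ge1$ and $|\Delta_\lambda|\le\tau'x_j^{1-c_0/2}$. Otherwise put $\Delta'_\lambda=0$. Define
$$g=P_{j_0}R+\sum_{j\ge j_0}\sum_{|\lambda|=j}\big(\Pi(Z(t_\lambda))b_\lambda+\Delta'_\lambda\big)\psi_\lambda.$$
Projections are contractions, so
$$\sum_{j\ge j_0}2^{j\beta}\sup_{|\lambda|=j}|g_\lambda|\le[b]+\sum_{j:\,x_j\ge1}x_j^{-c_0/2}\lesssim1.$$
The series thus converges uniformly, and $\sup|g|\lesssim\sup|R|+2^{-j_0\beta}\lesssim A$. Hence $g$ is continuous and $[g]\lesssim1$.

Next, $R-g=\sum_\lambda(\Delta_\lambda-\Delta'_\lambda)\psi_\lambda$. If $x_j<1$, then (14) gives $\|\Delta_\lambda-\Delta'_\lambda\|_{(\nu)}\lesssim\tau'x_j^{c_0}$. If $x_j\ge1$, take $M\ge2/c_0$ and use
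$$|\Delta_\lambda-\Delta'_\lambda|\le|\Delta_\lambda|^{M+1}\big(\tau'x_j^{1-c_0/2}\big)^{-M}.$$
By (14) with exponent $(M+1)\nu$,
$$\|\Delta_\lambda-\Delta'_\lambda\|_{(\nu)}\lesssim\tau'x_j^{1-c_0-Mc_0/2}\le\tau'x_j^{-c_0}.$$
At each level, only a bounded number of wavelets are nonzero at a given $t$. Summing the two geometric series gives
$$\sup_t\|R(t)-g(t)\|_{(\nu)}\lesssim\tau'\qquad\text{for every }\nu.\tag{15}$$

*(3) The next function.* Put
$$b^{i+1}=b-g=(b-R)+(R-g).$$
Then $[b^{i+1}]\lesssim1$. If $\alpha$ is active, then $(b-R)\cdot\partial^\alpha\Phi(Z)=0$, and (15) gives the required bound $\tau'$. If $\alpha$ is not active, we get the bound $A_\alpha+\tau+\tau'\lesssim A_\alpha$. This proves (11) for $i+1$.

Take $b=b^I$. Assertion 1 follows from (11), and assertion 2 is (11) with $\alpha=0$. If $I=0$, assertion 3 is obvious. Otherwise, let $\Pi$ be the projection used in the first step. By (15) and the bounds on $R$ at the later steps,
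$$\big\|b(t_0)-A\big(\mathrm{Id}-\Pi(Z(t_0))\big)e_l\big\|_{(1)}\lesssim\tau_1=o(A).$$
The $l$-th coordinate of $(\mathrm{Id}-\Pi(z))e_l$ is the squared distance from $e_l$ to $\mathcal E_{1/\theta_1}(z)$. It is positive because $1/\theta_1<\Gamma$. By continuity it is bounded away from zero on $S'$. This proves assertion 3. ∎

*Proof of Theorem 3.3.* Take a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$, with $\chi(0)=1$. With $b$ from Lemma 3.4, put
$$B(t)=\chi((t-t_0)/h)\,b(t).$$
Then $\sup|B|\lesssim A$ and $\|B\|_{C^\beta}\lesssim Ah^{-\beta}=1$.

Let $\zeta\ne0$ be smooth, supported in $(0,1)$, with $\int\zeta=0$. Take $2^J\asymp A^{-1/s}$ and $\mathcal K=\{\kappa\in\mathbb Z:2^{J-2}\le\kappa<3\cdot2^{J-2}\}$. For $\xi\in\{0,1\}^{\mathcal K}$, define
$$f^\xi(x,t)=f_0(x)\mathbf 1+c_1B(t)\sum_{\kappa\in\mathcal K}\xi_\kappa\zeta(2^Jx-\kappa).$$
The sum over $\kappa$ is uniformly bounded and has Besov norm $O(2^{Js})$. So for small $c_1>0$, every $f^\xi$ belongs to $\mathcal F$, and its components are at least $1/2$ on $[1/4,3/4]$. The squared Hellinger distance between the laws of the sample at neighbouring indices is at most
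$$Cc_1^2\,2^{-J}\sum_{t\in T_n}\big(\omega(t)\cdot B(t)\big)^2.\tag{16}$$

Suppose (16) is at most $1$ and $B_l(t_0)\gtrsim A$. Given any estimator, estimate $\xi_\kappa$ by choosing the closer of the two candidates in $L_p$ on the $\kappa$-th interval. Each wrong choice forces a loss $\gtrsim A^p2^{-J}$ on that interval. Lemma 2.3(2) gives
$$\inf_{\hat f}\mathcal R_n(\hat f)\gtrsim A.\tag{17}$$
It remains to choose $\varepsilon$.

*(1) Suppose (3) holds.* Take $\varepsilon=\rho_n^\Gamma$, so that $A=\rho_n$ and $nh^d\ge1$. By Lemma 3.4(2), the expectation of (16) on $\Omega_n$ is
$$\lesssim c_1^2\,2^{-J}nh^d\varepsilon^2\asymp c_1^2\,nA^{1/s+d/\beta+2\Gamma}=c_1^2.$$
Choose $c_1$ small in terms of $\eta$. Markov's inequality and Lemma 3.4(3) show that (17) holds with probability at least $1-4\eta$ for large $n$.

*(2) Suppose (3) fails.* Then $\Gamma>1$ and $\rho_n=N^{-\beta/\Gamma}$. If $Z$ is deterministic, take $\varepsilon=N^{-\beta}$. Otherwise take $\varepsilon=N^{-\beta}n^{-\Gamma\eta'}$. We may assume $\eta'$ so small that $N^{-\beta}=o(A)$.

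In both cases, on $\Omega_n$ outside an event of vanishing probability,
$$\max_{t\in T_n}|\omega(t)\cdot B(t)|\lesssim N^{-\beta}.$$
For deterministic $Z$ this is Lemma 3.4(2) itself. For random $Z$ it follows from that assertion with large $\nu$ and a union bound.

Replace $B$ by
$$B(t)-\mathbf 1\sum_{t'\in T_n}\big(\omega(t')\cdot B(t')\big)\chi(N(t-t')).$$
The correction has bounded $C^\beta$ norm and supremum $O(N^{-\beta})=o(A)$. Since $\omega\cdot\mathbf 1=1$, the new function satisfies $\omega(t)\cdot B(t)=0$ at every grid point. So (16) vanishes, and (17) holds with $A=\rho_n$ or $A=n^{-\eta'}\rho_n$, respectively. ∎

Combining the two theorems with Lemmas 2.4 and 2.5 gives the following.

**Corollary 3.5.** Let $Z$ be as in case 1 or 2 of Lemma 2.4, with all $H_j<\beta$, and let $\beta\ge d/2$. Let $\Phi$ be real analytic with linearly independent coordinates. Then
$$\inf_{\hat f}\mathcal R_n(\hat f)\asymp_Pn^{-1/(2\Gamma+d/\beta+1/s)}.$$
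In particular, for Example 2.6(a) with $d=1$, a Brownian driver and Lipschitz drift,
$$\inf_{\hat f}\mathcal R_n(\hat f)\asymp_Pn^{-s/((2^m+1)s+1)}.$$

Finally, we examine the obvious alternative to the cascade. Fix an integer $D\ge0$ and a radius $h$. The *one-window coefficients* are the $a(t)$ of least Euclidean norm, supported in $|t-t_0|\le h$, such that
$$\sum_ta(t)\,\omega(t)\cdot b(t)=b_l(t_0)$$
for all vector polynomials $b$ of degree at most $D$. For $D=0$ this is the rule of [1] and [2], applied inside the window. For $D>0$ it is local polynomial least squares.

**Proposition 3.6.** In Example 2.6(a), assume (H), (R) and $H<\beta\le(m-1)H$, where $H=H_1$. Suppose $t_0\in T_n$, and take deterministic sequences with $h\to0$, $Nh\to\infty$ and $J\to\infty$. Then the estimator (4) with the one-window coefficients satisfies $\mathcal R_n(\hat f_l)\gtrsim_P1$.

*Proof.* We work on $\Omega_n$ and use the coordinates (2), with centre $t_0$ and radius $h$. Choose vectors $w_0,\dots,w_{m-1}$ with $w_i\cdot\Phi^{(i')}(Z(t_0))=i!\,1_{\{i=i'\}}$ for $0\le i'<m$. Then
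$$w_i\cdot\omega(t)=h^{iH}\big(y^i+O(h^H|y|^m)\big).$$
By (R), the products of these functions with the monomials in $u$ of degree at most $D$ are linearly independent on the window, with probability tending to one. So the coefficients exist. Having least norm, they lie in the span of these products. Thus
$$a(t)=\frac{W}{n_h}\big(Q(u,y)+O(h^H|y|^m)\big),$$
where $W>0$ and $Q$ is a unit polynomial of degree at most $D+m-1$.

By Example 2.6(a), the $l$-th coordinate of $w_{m-1}$ is bounded away from zero in absolute value. The constraint with $b=w_{m-1}$ therefore gives $W\gtrsim_Ph^{-(m-1)H}$.

Let $\bar y$ be the convolution of $y(\cdot)$ with a smooth probability density supported in $|u|\le\sigma\le1$. By (H), $\|y(u)-\bar y(u)\|_{(\nu)}\lesssim\sigma^H$. Hence, uniformly in the unit polynomial $Q$,
$$\frac1{n_h}\sum_tQ(u,y)Q(u,\bar y)\ge\Lambda_{D+m-1}(t_0,h)-O_P(\sigma^H).$$
By (R), we can fix $\sigma$, depending on $\eta$, so that this is bounded below by a positive constant with probability at least $1-\eta$.

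Let $\chi_1$ be smooth, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Put $b(t)=h^\beta\chi_1(u)Q(u,\bar y(u))\mathbf 1$. Then $\|b\|_{C^\beta}\lesssim_P1$ and $\sup|b|\lesssim_Ph^\beta$, whereas
$$\sum_ta(t)\,\omega(t)\cdot b(t)\gtrsim_PWh^\beta\gtrsim_Ph^{\beta-(m-1)H}\ge1.$$
For some $c_1\asymp_P1$, both $f_0\mathbf 1$ and $f_0\mathbf 1+c_1b\zeta$ belong to $\mathcal F$. Their targets differ by $O_P(h^\beta)$. The means of the estimator differ by $c_1\big(\sum_ta(t)\,\omega(t)\cdot b(t)\big)P_J\zeta$, whose $L_p$ norm is $\gtrsim_P1$. The triangle inequality completes the proof. ∎

**Remark 3.7.** We have not treated $r<p$, adaptation to unknown $\beta$ and $s$, or drivers with $H_j\ge1$. For random drivers, when (3) fails, the theorems determine the exponent of the minimax risk but not its exact order.

## REFERENCES

[1] Conference paper on the $L_p$ risk of a linear wavelet estimator for a component of a finite mixture with varying mixing proportions, Atlantis Press, Paris, 2013.

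[2] R. Maiboroda, "Estimation of the distributions of the components of mixtures having varying concentrations," *Ukrainian Math. J.*, vol. 48, pp. 618–622, 1996.

[3] D. Pokhyl'ko, "Wavelet estimators of a density constructed from observations of a mixture," *Theory Probab. Math. Statist.*, vol. 70, pp. 135–145, 2005.

[4] B. L. S. Prakasa Rao, "Wavelet linear estimation for derivatives of a density from observations of mixtures with varying mixing proportions," *Indian J. Pure Appl. Math.*, vol. 41, pp. 275–291, 2010.

[5] F. Autin and C. Pouet, "Tests on components of density mixtures," arXiv:0912.0786, 2009.

[6] J. Fan, Z. T. Ke and Z. Shi, "Optimal demixing of nonparametric densities," arXiv:2603.27457, 2026.

[7] Y. Kitamura and L. Laage, "Nonparametric analysis of finite mixtures," arXiv:1811.02727, 2018.

[8] B. Aragam and R. Yang, "Uniform consistency in nonparametric mixture models," arXiv:2108.14003, 2021.

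[9] T. Hastie and R. Tibshirani, "Varying-coefficient models," *J. Roy. Statist. Soc. B*, vol. 55, pp. 757–796, 1993.

[10] P. C. B. Phillips, D. Li and J. Gao, "Estimating smooth structural change in cointegration models," *J. Econometrics*, vol. 196, pp. 180–195, 2017.

[11] C. Paciorek, "The importance of scale for spatial-confounding bias and precision of spatial regression estimators," *Statist. Sci.*, vol. 25, pp. 107–125, 2010.

[12] A. Datta and M. L. Stein, "Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding," preprint, 2025.

[13] M. Hairer and J. C. Mattingly, "A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs," *Electron. J. Probab.*, vol. 16, pp. 658–738, 2011.

[14] M. Hairer and N. S. Pillai, "Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths," *Ann. Probab.*, vol. 41, pp. 2544–2598, 2013.

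[15] W. Härdle, G. Kerkyacharian, D. Picard and A. Tsybakov, *Wavelets, Approximation, and Statistical Applications*. Springer, 1998.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, pp. 345–356, 1973.
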